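# A POLYNOMIAL ALGORITHM FOR MAXIMUM WEIGHT IDEALS AND ANTICHAINS THAT ONLY COMPARES SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$ elements of a known poset carry unknown real weights, and an oracle compares the total weights of any two ideals. We give a randomized algorithm that finds an ideal of exactly maximum weight with probability at least $1-2^{-n}$, using $n^{O(1)}$ comparisons and operations of real arithmetic. No bound on the weights is assumed. Consequently, maximum weight antichains and minimum weight stable matchings can also be found in randomized polynomial time by comparing feasible solutions only. The degree of the polynomial is very large.

**Key words.** Poset, ideal, antichain, closure problem, comparison oracle, randomized algorithm

**AMS subject classifications.** 90C27, 06A07, 68W20

## 1. Introduction

Maximum weight ideals (closures), maximum weight antichains and bipartite stable sets are usually computed with network flows. Lerchs and Grossmann [2], for ideals, and Frahling and Faigle [1], for stable sets, proposed spanning tree algorithms that proceed by comparing weights of node sets. Hochbaum [3] recovered a flow from the first of these algorithms, and the authors of [1] left open whether theirs has such an interpretation.

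The underlying question is whether these problems can be solved efficiently without the numerical information that a flow carries. A precise form of it is provided by the *comparison model* of Cohen-Addad et al. [4]. The weights are hidden, and an algorithm may only ask which of two **feasible** solutions is better. In general it cannot then determine the capacities of the flow network, even approximately and up to scale. The tree algorithms do not apply to general posets either, because they compare sets that are feasible only for the current tree.

Building on Kane et al. [6], Cohen-Addad et al. show that $\tilde O(n^2)$ comparisons suffice for linear optimization over any set family, but their general procedure may take exponential time. They give efficient algorithms for matroid intersection, shortest paths, perfect matchings in complete bipartite graphs and unweighted minimum cuts. Fox and Woodruff [5] minimize symmetric submodular functions in polynomial time, which covers weighted global minimum cuts in undirected graphs. These efficient algorithms do not cover ideals, and we know of no earlier polynomial algorithm for ideals with arbitrary weights.

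**THEOREM 1.1.** *Let a poset on $n$ elements be given, with a comparison oracle for its ideals under unknown real weights. A randomized algorithm finds a maximum weight ideal with probability at least $1-2^{-n}$, using $n^{O(1)}$ comparisons and operations.*

An *operation* is a step of real arithmetic (including square roots), or the drawing of a uniform random integer or a standard normal variable.

We run the ellipsoid method on the unknown weights, as in [4]. The new part is a polynomial list of comparisons that either shrinks the ellipsoid or, with high probability, confirms that the current candidate is nearly optimal. Its construction uses several known ideas:

- The splitting rule of §3.3 follows the monotonicity arguments of Topkis [8] and Aggarwal and Park [9].
- Lemma 3.3 adapts the principle that the popular differences of a small set have small dimension (see [10]).
- Lemma 3.1 accumulates implications, much as in [11].

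Definitions are given in §2, the algorithm in §3, and further applications in §4.

## 2. Optimal ideals in the comparison model

### 2.1. Definitions

Let $(V,\le)$ be a poset with $|V|=n$. An *ideal* is a downward closed subset. We write $\downarrow Z$ and $\uparrow Z$ for the downward and upward closures of $Z$. The unknown weights are $w\in\mathbb R^V$, and the oracle returns the sign of $w(S)-w(S')$ for ideals $S,S'$. Replacing $w$ by $-w$, we *minimize* from now on. We often use
$$w(S\cup S')+w(S\cap S')=w(S)+w(S').\tag{2.1}$$

Introduce two symbols $s,t$, and regard every set as containing $s$ and avoiding $t$. A set $S$ *separates* the pair $(a,b)\in(V+s)\times(V+t)$ if $a\in S$ and $b\notin S$. A *ring family* consists of all sets that separate no pair from a given list. It is closed under unions and intersections. The ideals form a ring family, and so do the members of a ring family that separate a given pair.

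After deleting fixed elements and contracting inseparable ones, a nonempty ring family becomes the family of ideals of a poset. The weight of a contracted element is the difference between the weights of two members. A *known* linear function can be optimized over a ring family with $n^{O(1)}$ operations [3].

### 2.2. What comparisons do not reveal

On a chain $v_1<v_2<v_3$, the weight vectors $(2,2,-1)$ and $(1,4,-3)$ rank the four ideals identically. Yet $w(v_1)+w(v_3)$ is positive for one and negative for the other. So the oracle determines neither the ratios of the weights nor the signs of general subset sums.

## 3. The algorithm

By adding isolated elements of weight zero, we may assume that $n$ exceeds a large absolute constant. We first show that an approximate solution is enough.

**LEMMA 3.1.** *Suppose a comparison procedure finds, in every poset with $n$ elements, an ideal whose weight is within $n^{-3}\|w\|_\infty$ of the minimum. Then at most $(n+1)^4$ calls to it, and polynomially many further comparisons and operations, yield an exact minimizer.*

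*Proof.* Maintain a ring family $\mathcal M$, initially consisting of all ideals. Let $\mathcal M_{ab}$ be the family of its members that separate $(a,b)$. In each round apply the procedure to every nonempty $\mathcal M_{ab}$, contracted and then padded to $n$ elements. Take the pair whose returned set is heaviest, and forbid its separation. After at most $(n+1)^2$ rounds $\mathcal M$ is empty. Output the lightest set returned.

Consider a round in which $\mathcal M$ still contains all minimizers, and let $w^*$ be their weight. Let $X^*_{ab}$ minimize $w$ on $\mathcal M_{ab}$, and put $\Gamma=\max_{ab}w(X^*_{ab})-w^*$. Every $S\in\mathcal M$ equals
$$\bigcup_{a\in S}\ \bigcap_{b\notin S}X^*_{ab},$$
where $a=s$ and $b=t$ are included. By (2.1), the nonnegative function $w-w^*$ is subadditive under both operations. Hence it is at most $(n+1)^2\Gamma$ on $\mathcal M$, and each call errs by at most $\Gamma/2$.

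The heaviest returned set has weight at least $w^*+\Gamma$. So its pair satisfies $w(X^*_{ab})\ge w^*+\Gamma/2$, and no minimizer is lost if $\Gamma>0$. Since $\mathcal M$ eventually becomes empty, some such round has $\Gamma=0$. Every set returned in that round is optimal. $\square$

For the approximate problem we may assume $\|w\|_\infty=1$. Fix
$$\varepsilon=n^{-4},\quad \Delta=n^{-17},\quad \delta=n^{-19},\quad L=\lceil\log_2 n\rceil,\quad D=L^{86},\quad H=\Big\lceil\frac{L}{4\log_2L}\Big\rceil .$$
Then $(2D)^H=n^{O(1)}$, $L^{84H}\ge n^{21}$ and $L^{3H}\le n$.

We maintain an ellipsoid $E=\{c+Gu:|u|\le1\}$ that contains $w$, where $|\cdot|$ is the Euclidean norm. Call an ordered pair of ideals $(S,S')$ *critical* if $z=1_S-1_{S'}$ satisfies
$$w\cdot z\le0,\qquad |G^Tz|>\delta,\qquad c\cdot z\ge-|G^Tz|/(8n).$$
One comparison tests this condition. A list of ideals is *regular* if it contains no critical pair.

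In outline, the algorithm is the following.

1. Let $E$ be the ball of radius $2\sqrt n$ about the origin.
2. While some $|c_v|>2$, shrink $E$ by a central cut in that coordinate.
3. Compute from $E$ a random list $\mathcal B$ of $n^{O(1)}$ ideals.
4. Compare all pairs in $\mathcal B$. If one is critical, use it to shrink $E$ and return to step 2.
5. Output an ideal that minimizes $c$.

The list in step 3 is constructed in §§3.2–3.4.

### 3.1. Regular lists

**LEMMA 3.2.** *The ellipsoid is shrunk $O(n^2\log n)$ times.*

*Proof.* We keep the ball of radius $\delta/(8n^2)$ about $w$ inside $E$. The cuts of step 2 preserve this ball. For a critical pair, every point $x$ of the ball has $x\cdot z\le\delta/(8n)$, and hence
$$(x-c)\cdot z\le|G^Tz|/(4n).$$
By the shallow cut lemma [7, §3.3], the part of $E$ satisfying this inequality lies in an explicitly computable ellipsoid of volume $e^{-\Omega(1/n)}\operatorname{vol}E$. The same holds for central cuts. The initial volume is $n^{O(n)}$ times that of the ball. $\square$

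For the current ellipsoid define the additive set function
$$q(S)=(c(S),\,G^T1_S)\in\mathbb R^{n+1}.$$
Then $w(S)=\langle u^*,q(S)\rangle$ for a vector $u^*$ with $|u^*|\le\sqrt2$. After step 2 we have $|c(S)|\le2n$. Any two members of a regular list satisfy
$$|q(S)-q(S')|\le\delta+9n\,|c(S)-c(S')|,\tag{3.1}$$
$$c(S)\le c(S')\ \Longrightarrow\ w(S)\le w(S')+\delta.\tag{3.2}$$

For (3.1), orient the pair so that $w\cdot z\le0$. Regularity gives $|G^Tz|\le\max\{\delta,\,8n|c\cdot z|\}$.

For (3.2), suppose $w(S)>w(S')$ and take $z=1_{S'}-1_S$. As $c\cdot z\ge0$, regularity forces $|G^Tz|\le\delta$. Therefore $w\cdot z\ge-\delta$.

### 3.2. Trees of antichains

An element $v$ is *far* from a subspace $W\subseteq\mathbb R^{n+1}$ if $\operatorname{dist}(q(v),W)>\Delta$. An *$h$-tree* is a complete $D$-ary tree of height $h$ whose non-root nodes are labelled by elements of $V$, subject to two conditions.

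- The labels on each path from the root are distinct and form an antichain.
- If $v_1,\dots,v_D$ label the children of a node, then each $v_i$ is far from the span of $q(v_1),\dots,q(v_{i-1})$.

A $0$-tree is a single root. The *list* of a tree consists of the ideals $(\downarrow Z\setminus Z)\cup Z'$, where $Z$ is the label set of a root–leaf path and $Z'\subseteq Z$. It has at most $(2D)^h$ members.

**LEMMA 3.3.** *The list of an $H$-tree is not regular.*

*Proof.* Suppose it is regular. For a node $\nu$, let $\mathcal B_\nu$ consist of the ideals arising from paths through $\nu$ for which $Z'$ uses only labels strictly below $\nu$ in the tree. Put
$$\Omega_\nu=\bigcup_{S\in\mathcal B_\nu}[c(S),c(S)+\delta],$$
and write $|\Omega_\nu|$ for its Lebesgue measure. This measure is $\delta$ at a leaf and at most $5n$ at every node.

Fix an inner node $\nu$ with children $\nu_i$ labelled $v_i$. Let $W_i$ be the span of $q(v_1),\dots,q(v_i)$, and let $e=10n\delta$. For $x\in\Omega_\nu$ define $\psi(x)=q(S)$, where $S$ is the first member of $\mathcal B_\nu$ whose interval contains $x$. By (3.1), any other such member has its $q$-value within $e$ of $\psi(x)$. For $0\le i\le D$ set
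$$N_i(x)=\{x'\in\Omega_\nu:\ \operatorname{dist}(\psi(x')-\psi(x),W_i)\le(2i+1)e\}.$$
These sets increase with $i$, and $|N_0(x)|\ge\delta$. Say that $x$ *doubles at $i$* if $|N_i(x)|\ge2|N_{i-1}(x)|$. Each point doubles at most $\log_2(5n/\delta)\le21L$ times.

If $S\in\mathcal B_{\nu_i}$, then both $S$ and $S+v_i$ belong to $\mathcal B_\nu$. So for $x\in\Omega_{\nu_i}$ the point $x^+=x+c(v_i)$ lies in $\Omega_\nu$, and
$$|\psi(x^+)-\psi(x)-q(v_i)|\le2e.$$
The sets $N_{i-1}(x)$ and $N_{i-1}(x^+)$ are disjoint, since otherwise $\operatorname{dist}(q(v_i),W_{i-1})\le4ie<\Delta$. Their union is contained in both $N_i(x)$ and $N_i(x^+)$. Hence $x$ or $x^+$ doubles at $i$.

The points that double at $i$ thus have measure at least $|\Omega_{\nu_i}|/2$. Summing over $i$ gives
$$|\Omega_\nu|\ \ge\ \frac{D}{42L}\min_i|\Omega_{\nu_i}|\ \ge\ L^{84}\min_i|\Omega_{\nu_i}|.$$
At the root the measure is therefore at least $\delta L^{84H}\ge n^2$, a contradiction. $\square$

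### 3.3. Splitting the problem

For ideals $A\subseteq B$, the *interval* $J=[A,B]$ consists of the ideals between them. Its *free* elements are those of $B\setminus A$. Fix a minimizer $X(J)$ of $c$ on $J$, and define the *defect*
$$\operatorname{def}(J)=w(X(J))-\min_{S\in J}w(S).$$

For a free element $v$, the *slice* $J_v$ consists of the members of $J$ in which $v$ is a maximal element. It is an interval, and its free elements are the free elements of $J$ incomparable with $v$. With $X=X(J_v)$, *splitting at $v$* produces the two *parts* $[A,X-v]$ and $[X,B]$. Their sets of free elements are disjoint. The first avoids $\uparrow v$ and the second avoids $\downarrow v$.

**LEMMA 3.4.** *If the chosen minimizers of $J$ and of its parts $J',J''$ lie in a regular list, then*
$$\operatorname{def}(J)\le\operatorname{def}(J_v)+\delta+\max\{\operatorname{def}(J'),\operatorname{def}(J'')\}.$$

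*Proof.* Let $T$ minimize $w$ on $J$. If $v\in T$, then $T\cap X\in J_v$, and (2.1) gives $w(T\cup X)\le w(T)+\operatorname{def}(J_v)$. If $v\notin T$, then $T\cup X\in J_v$, and the same bound holds for $w(T\cap X)$. So one of the parts contains a set of weight at most $w(T)+\operatorname{def}(J_v)$. Now apply (3.2) to $X(J)$ and the chosen minimizer of that part. $\square$

Call an interval *thin* if we are given a subspace of dimension at most $L^{88}$ from which none of its free elements is far. A *decomposition* of $J$ is either such a subspace, or a free element $v$ together with decompositions of the slice and of both parts. We now compute either a decomposition or an $H$-tree. The following auxiliary procedure handles sets with few comparabilities.

**LEMMA 3.5.** *Let $h\le H$, and let each element of $U\subseteq V$ be comparable with at most $k$ elements of $U$, itself included. In polynomial time one can find an $h$-tree with labels in $U$, or a subspace of dimension less than $D$ from which at most $hk$ elements of $U$ are far.*

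*Proof.* For $h=0$ return the $0$-tree. Otherwise start with $W=\{0\}$. While some $v\in U$ is far from $W$, recurse with height $h-1$ on the elements of $U$ incomparable with $v$.

If the recursion returns a subspace, return it. At most $(h-1)k+k$ elements of $U$ are far from it. If the recursion returns a tree, record this tree with $v$ and add $q(v)$ to $W$. As soon as $D$ records exist, they form an $h$-tree, which we return. If no far element remains before that, return $W$. There are $O(D^h)$ calls. $\square$

Put $\gamma=1/(32H)$. The procedure DECOMPOSE$(J,h)$ returns the $0$-tree if $h=0$. Otherwise it processes $J$ as follows, starting with $W=\{0\}$ and no records.

1. Let $U$ be the set of free elements of the current interval $I$ that are far from $W$. If $U=\emptyset$, declare $I$ thin with subspace $W$. Its processing is complete.
2. Suppose some $v\in U$ has both $|U\cap\downarrow v|\ge\gamma|U|$ and $|U\cap\uparrow v|\ge\gamma|U|$. Call DECOMPOSE$(I_v,h-1)$.
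   - If a decomposition is returned, split $I$ at $v$. Process each part with its own copy of $W$ and of the records.
   - If a tree is returned, record it with $v$ and add $q(v)$ to $W$. If there are now $D$ records, end the call and return the $h$-tree they form. Otherwise return to step 1.
3. If there is no such $v$, apply Lemma 3.5 to the set $U'$ described below. If it yields an $h$-tree, end the call and return that tree. Otherwise add its subspace to $W$ and return to step 1.

In step 3 we may assume, by symmetry, that the set $U_1$ of elements $v\in U$ with $|U\cap\downarrow v|<\gamma|U|$ contains at least half of $U$. On average, an element of $U_1$ is comparable with fewer than $2\gamma|U|$ elements of $U_1$. Let $U'$ consist of those comparable with at most $4\gamma|U|$. Then $|U'|\ge|U|/4$, and at most $4\gamma H|U|=|U|/8$ of its elements are far from the returned subspace. Thus step 3 removes at least an eighth of $U$.

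**LEMMA 3.6.** *DECOMPOSE$([\emptyset,V],H)$ runs in polynomial time and returns an $H$-tree or a decomposition. In the latter case, suppose that the chosen minimizers of all intervals in the decomposition form a regular list, and that all its thin intervals have defect at most $\varepsilon$. Then $\operatorname{def}([\emptyset,V])\le n^{-3}$.*

*Proof.* Within one call, follow a *branch*: a sequence of intervals, each a part of the previous one. Along it the set $U$ only shrinks. Each split multiplies $|U|$ by at most $1-\gamma$, so there are at most $L^2$ splits. There are also at most $D$ records and $8L$ executions of step 3. Hence $\dim W\le D(8L+1)\le L^{88}$, as required for thinness, and step 1 is visited at most $2D$ times on the branch.

The intervals in which a given element is free lie on a single branch. So a call with $m\ge1$ free elements makes at most $2Dm$ recursive calls, and these have at most $2Dm$ free elements in total. Since $(2D)^H=n^{O(1)}$, the running time is polynomial.

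Let $e_h$ be the largest defect of an interval of the final decomposition that was decomposed by a call with parameter $h$, or $0$ if there is none. Lemma 3.4, applied along the branches, gives
$$e_h\le\varepsilon+L^2(e_{h-1}+\delta).$$
Thus $e_H\le L^{3H}\varepsilon\le n^{-3}$. $\square$

### 3.4. Testing a thin interval

**LEMMA 3.7.** *For a thin interval $J$ one can generate in polynomial time a random list of ideals with the following property. If $\operatorname{def}(J)>\varepsilon$, then the list is regular with probability at most $n^{10}e^{-n^2}$.*

The proof occupies the rest of §3.4. We show that, as long as the list is regular, a suitable random objective has a good chance of exposing an ideal with a substantially new value of $q$. By (3.1), a regular list cannot contain many such ideals.

For each pair $(a,b)$ separated by a member of $J$, let $X_{ab}$ minimize $c$ among these members, and put $\lambda_{ab}=c(X_{ab})$. Let $\mathcal N_{ab}$ be the ring family of members of $J$ that separate $(a,b)$ and separate no pair with a larger value of $\lambda$. It contains $X_{ab}$. We carry out the construction below for every such pair and unite the resulting lists.

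For the analysis assume $\operatorname{def}(J)>\varepsilon$, and let $T$ minimize $w$ on $J$. Consider only the pair $(a,b)$ that maximizes $\lambda_{ab}$ among the pairs separated by $T$. Then $T\in\mathcal N:=\mathcal N_{ab}$. Put $F(S)=w(S)-w(T)$, so that $0\le F\le n$ on $J$.

#### 3.4.1. A slowly growing sequence

Let $S^+$ maximize $c$ on $\mathcal N$. For $R\subseteq V$, let $P_R$ minimize $c$ among the members of $J$ that agree with $S^+$ on $R$. Start with $R_n=V$. For $j=n,\dots,3$ put $R_{j-1}=R_j-v$, where $v\in R_j$ maximizes $c(P_{R_j-v})$.

Set $Y_1=X_{ab}$. For $2\le j\le n$ set $Y_j=P_{R_j}$ if $c(P_{R_j})>\lambda_{ab}$, and $Y_j=X_{ab}$ otherwise. For $j>n$ set $Y_j=Y_n$. The values $c(Y_j)$ are nondecreasing and run from the minimum to the maximum of $c$ on $\mathcal N$.

We enter the following ideals in the list:

- $X(J)$, $S^+$, all sets $X_{a'b'}$, and the pairwise unions and intersections of the latter;
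- for $3\le j\le n$, the $j$ sets $P_{R_j-v}$ with $v\in R_j$;
- for $3\le j\le n$ and $1\le k\le j$, the set $C_{jk}$ of elements that lie in at least $k$ of those $j$ sets.

All of them belong to $J$. If the list is regular, (3.2) shows that every listed member of $J$ has $F\ge\varepsilon-\delta\ge\varepsilon/2$. Write $h_j=F(Y_j)$.

**CLAIM 1.** *If the list is regular, then $h_j\le(1+7/j)\,h_{j-1}$ for all $j\ge2$.*

We may assume $j\le n$ and $c(P_{R_j})>\lambda_{ab}$, since otherwise $Y_j=Y_{j-1}$.

Let $j=2$, and name the elements of $R_2$ suitably as $x,y$. Then $S^+$ agrees on $R_2$ with one of $X_{xy}$, $X_{xt}\cup X_{yt}$ and $X_{sx}\cap X_{sy}$, formed from pairs that $S^+$ separates. Each constituent has $c\le\lambda_{ab}$, and hence $F\le h_1+\delta$. By (2.1) and (3.2), $h_2\le2h_1+3\delta$, which suffices.

Let $j\ge3$. At each element of $R_j$, at most one of the sets $P_{R_j-v}$ disagrees with $S^+$. So $C_{jk}$ agrees with $S^+$ on $R_j$ for $2\le k\le j-1$, and therefore $c(C_{jk})\ge c(Y_j)$. Also $c(P_{R_j-v})\le c(Y_{j-1})$ for every $v\in R_j$. Using (3.2) and $F\ge0$, we get
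$$(j-2)(h_j-\delta)\ \le\ \sum_{k=1}^jF(C_{jk})\ =\ \sum_{v\in R_j}F(P_{R_j-v})\ \le\ j(h_{j-1}+\delta).$$
Hence $h_j\le(1+6/j)h_{j-1}+4\delta$, and the claim follows.

#### 3.4.2. Placing ideals on a line

Let $W$ be the subspace that makes $J$ thin. Let $\mathcal F$ be the vector space of pairs $f=(y_0,y)\in\mathbb R\times W$, regarded as functions
$$f(S)=y_0+\langle y,q(S)\rangle .$$
With $\tilde u$ the orthogonal projection of $u^*$ onto $W$, define $\tilde F\in\mathcal F$ by $\tilde F(S)=\langle\tilde u,q(S)-q(T)\rangle$. Thinness gives
$$\tilde F(T)=0,\qquad|\tilde F(S)-F(S)|\le2n\Delta\quad(S\in J).\tag{3.3}$$

We maintain a collection $\mathcal V\subseteq\mathcal N$ of listed ideals. It is initially empty and has at most $n^{10}$ members. Insert its members between $Y_1$ and $Y_n$ so that $c$ remains nondecreasing along the sequence. Give $Y_j$ the *position* $j$.

Consider one segment $Y_j=S_0,S_1,\dots,S_r=Y_{j+1}$. Define the linear functionals $\phi_i(f)=f(S_i)-f(S_{i-1})$, and put $\operatorname{var}_j(f)=\sum_i|\phi_i(f)|$.

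Every finite set of vectors of rank at most $d$ contains at most $d$ vectors that generate all the others with coefficients in $[-2,2]$, and such a subset can be found in polynomial time [12]. Remove such subsets successively from $\phi_1,\dots,\phi_r$, taking a single functional if all remaining ones vanish. If $\phi_i$ is removed in round $k_i$, then it is generated in this way by each of $k_i$ disjoint subsets. Therefore
$$|\phi_i(f)|\le\frac{2}{k_i}\operatorname{var}_j(f),\qquad \Sigma:=\sum_i\frac1{k_i}\le L^{88}(1+\ln r)\le8L^{89}.$$

Give $S_1,\dots,S_{r-1}$ increasing positions in $[j,j+1]$ that are multiples of $2^{-11L}$, such that the $i$th gap has length at least $1/(2k_i\Sigma)$. To do so, round the lengths $1/(k_i\Sigma)$ down and add the remainder to the last gap.

By linear interpolation, every $f\in\mathcal F$ now defines a function $f[x]$ of a real position $x\ge1$, depending linearly on $f$. On $[j,j+1]$ it has total variation $\operatorname{var}_j(f)$, and its slope satisfies
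$$|f'[x]|\le4\Sigma\operatorname{var}_j(f)\le L^{90}\operatorname{var}_j(f).\tag{3.4}$$
If the list is regular, then (3.2), (3.3) and Claim 1 give, for $j<n$,
$$\operatorname{var}_j(\tilde F)\le h_{j+1}-h_j+r(2\delta+4n\Delta)\le8h_j/j.\tag{3.5}$$
For $j\ge n$ the variation is zero.

#### 3.4.3. A random objective

For $0\le m<L$, call $[2^m,2^{m+1}]$ the $m$th *band*. A *trial* first computes the positions for the current $\mathcal V$. It then guesses powers of two $\mu_m$, choosing $\mu_0\in[\varepsilon/4,n]$ and each ratio $\mu_{m+1}/\mu_m\in[2^{-1},2^{11}]$ uniformly among the available powers. The guess is *correct* if
$$\mu_m\le h_{2^m}<2\mu_m\qquad\text{for all }m.$$
For a regular list, Claim 1 and (3.2) give
$$h_{2^m}-\delta\le h_j\le e^7h_{2^m}\qquad(2^m\le j\le2^{m+1}).\tag{3.6}$$
So the guess is correct with probability $\Omega(13^{-L}/L)=n^{-O(1)}$.

For each band and each *level* $i=0,\dots,m+11L$, divide the band into $2^i$ equal intervals $[x,x']$. With each of them associate the functional
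$$\ell(f)=(f[x']-f[x])/\mu_m .$$
Include $f[2^m]/\mu_m$ as one more functional of level $0$. There are polynomially many functionals in total. Put $\sigma_i=\kappa2^{-i/180}$, where the constant $\kappa>0$ is determined by
$$\sigma_0+\sum_{i\ge0}(i+1)\sigma_i=\tfrac14 .$$
With $i(\ell)$ the level of $\ell$, define the positive definite quadratic form
$$Q(f)=|y|^2+\sum_\ell\ell(f)^2/\sigma_{i(\ell)}^2 .$$

The trial draws $f\in\mathcal F$ with density proportional to $e^{-Q(f)/2}$ and computes a minimizer $S'$ of $f$ on $\mathcal N$. It *succeeds* if $|q(S')-q(S)|\ge n^{-7}$ for all $S\in\mathcal V$. In that case $S'$ is added to $\mathcal V$ and to the list.

**CLAIM 2.** *If the list is regular and the guess is correct, then $Q(\tilde F)=O(L)$.*

The term $|y|^2$ is at most $2$, and each additional functional of level $0$ contributes $O(1)$.

Fix a band $m$ and a level $i$. By (3.5) and (3.6), the function $\tilde F[x]/\mu_m$ has variation $O(2^{-m})$ on each unit interval $[j,j+1]$ of the band. So the values $|\ell(\tilde F)|$ of this level sum to $O(1)$. Each of them is $O(2^{-i})$ if $i\le m$. By (3.4), each is $O(\min\{2^{-m},L^{90}2^{-i}\})$ if $i>m$. The same bounds therefore hold for the sum of their squares.

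The band thus contributes at most a constant times
$$\sum_{i\le m}2^{i/90}2^{-i}+\sum_{i>m}2^{i/90}\min\{2^{-m},L^{90}2^{-i}\}=O\big(1+L\,2^{-89m/90}\big).$$
Summing over the $L$ bands proves the claim.

**CLAIM 3.** *If the current list is regular, a trial succeeds with probability at least $n^{-C}$, for an absolute constant $C$.*

Condition on a correct guess, and let $\mathbb P$ be the Gaussian law of the trial. Let $\mathcal C$ be the set of all $\xi\in\mathcal F$ such that

- $|\ell(\xi)|\le(i(\ell)+1)\sigma_{i(\ell)}$ for every $\ell$, and
- the $y$-part of $\xi$ has all coordinates in $[-n,n]$, in a fixed orthonormal basis of $W$.

Under $\mathbb P$, each $\ell$ has variance at most $\sigma_{i(\ell)}^2$, and each coordinate has variance at most $1$. Šidák's inequality [13] states that centered jointly Gaussian variables $g_k$ satisfy
$$\Pr(|g_k|\le t_k\text{ for all }k)\ge\prod_k\Pr(|g_k|\le t_k).$$
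Since $\prod_{i\ge0}(1-e^{-(i+1)^2/2})^{2^i}>0$, each band contributes at least a constant factor. So do all the coordinates together. Hence $\mathbb P(\mathcal C)\ge n^{-O(1)}$.

By symmetry, $\mathcal C^-=\{\xi\in\mathcal C:\xi(T)\le0\}$ has at least half this probability. The density of $\mathbb P$ with respect to its translate by $-\tilde F$ has second moment $e^{Q(\tilde F)}$. The Cauchy–Schwarz inequality and Claim 2 give
$$\mathbb P(\tilde F+\mathcal C^-)\ \ge\ \mathbb P(\mathcal C^-)^2e^{-Q(\tilde F)}\ \ge\ n^{-O(1)}.$$

It remains to show that the trial succeeds whenever $f=\tilde F+\xi$ with $\xi\in\mathcal C^-$. Let $S\in\mathcal V$ have its position in band $m$. This position is reached from $2^m$ by at most one interval of each level. Thus
$$|\xi(S)|\le\mu_m/4\le(F(S)+\delta)/4.$$
Together with (3.3) and $F(S)\ge\varepsilon/2$, this yields $f(S)\ge\varepsilon/4$.

On the other hand, $f(S')\le f(T)=\xi(T)\le0$. The $y$-part of $f$ has norm at most $n^2$. So $|q(S')-q(S)|\ge\varepsilon/(4n^2)\ge n^{-7}$, which proves the claim.

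*Proof of Lemma 3.7.* Run $n^{10}$ batches of $\lceil n^{C+2}\rceil$ trials, ending each batch at its first success. If every batch succeeds, the list is not regular. Indeed, (3.1) would otherwise place $n^{10}$ values of $c$ in $[-2n,2n]$ at mutual distance at least $n^{-8}/10$.

So if the final list is regular, some batch started with a regular list and had no success. By Claim 3, this has probability at most $n^{10}e^{-n^2}$. $\square$

### 3.5. Complexity analysis of the algorithm

Step 3 of the main algorithm calls DECOMPOSE$([\emptyset,V],H)$. If an $H$-tree is returned, $\mathcal B$ is its list. Otherwise $\mathcal B$ consists of the chosen minimizers of all intervals of the decomposition, together with the lists of Lemma 3.7 for its thin intervals. Step 5 outputs $X([\emptyset,V])$.

- By Lemmas 3.6 and 3.7, each list has polynomial length and is computed in polynomial time.
- By Lemma 3.2, only $O(n^2\log n)$ lists are needed.
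- By Lemma 3.3, the final, regular list comes from a decomposition.
- By Lemma 3.6, the output is within $n^{-3}$ of the minimum, unless a thin interval with defect above $\varepsilon$ produced a regular list.
- Over all calls made in Lemma 3.1, polynomially many thin intervals are tested. By Lemma 3.7, the exception occurs with probability at most $n^{O(1)}e^{-n^2}\le2^{-n}$.

This proves Theorem 1.1. $\square$

## 4. Other problems

**COROLLARY 4.1.** *Each of the following can be found with high probability in polynomial time, when the combinatorial structure is known and any two feasible solutions can be compared:*

1. *a maximum weight antichain of a poset, for real weights;*
2. *a minimum weight stable matching in a bipartite instance with strict preferences, for real edge weights;*
3. *a minimum weight set of nonterminal nodes meeting all $s$–$t$ paths of a digraph without the arc $(s,t)$, for nonnegative real weights. Here all such sets are feasible, including nonminimal ones.*

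*Proof.* In each case we construct a ring family whose members represent feasible solutions. Comparisons between members can then be passed to the given oracle.

For (1), replace each element $v$ by two elements $v^-<v^+$, with weights $w(v)$ and $-w(v)$ respectively. Put $u^+<v^-$ whenever $u<v$. For every ideal $S$ of the new poset, the set
$$Z(S)=\{v:\ v^-\in S,\ v^+\notin S\}$$
is an antichain of the same weight. Every antichain arises in this way.

For (2), the stable matchings correspond to the ideals of the rotation poset, which is computable in polynomial time. The weight of a matching is a constant plus the sum of the weights of the rotations in its ideal [14].

For (3), use the same two copies and weights for the nonterminal nodes. Require that $v^+\in S$ implies $v^-\in S$, and that $u^+\in S$ implies $v^-\in S$ for each arc $(u,v)$. Both copies of $s$ are in $S$ and both copies of $t$ are not. Then $Z(S)$ meets all $s$–$t$ paths. Conversely, given a feasible set, let $S$ contain both copies of the nodes reachable from $s$ after its removal, and the minus copies of their out-neighbours. Then $Z(S)$ is contained in the given set. $\square$

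For edge cuts, when only the capacities of node bipartitions can be compared, we obtain a parameterized result.

**COROLLARY 4.2.** *Let a known digraph on $n$ nodes have unknown nonnegative real capacities. Suppose some minimum $s$–$t$ cut splits at most $k$ adjacent pairs of nonterminal nodes, where $k$ is given. Then a minimum $s$–$t$ cut can be found with high probability in time $2^kn^{O(1)}$ by comparing $s$–$t$ cuts.*

*Proof.* For each adjacent pair $\{u,v\}$ of nonterminals, forbid at random the separation of either $(u,v)$ or $(v,u)$. On the resulting ring family, the indicator $x_u(1-x_v)$ that the arc $(u,v)$ is cut is identically $0$ or identically $x_u-x_v$. So the cut capacity is a constant plus a linear function, and Theorem 1.1 applies. The given minimum cut survives with probability at least $2^{-k}$. Repeat $n2^k$ times and keep the best cut. $\square$

## 5. Summary

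The closure problem of Lerchs and Grossmann and the weighted antichain problem can be solved exactly, with high probability and in polynomial time, by comparing feasible solutions only. This holds for arbitrary real weights, although the comparisons need not determine the associated flow network.

The algorithm is randomized and its exponent is far too large for practical use. We have not obtained a polynomial bound for general $s$–$t$ cut functions in the model of Corollary 4.2 when $k$ grows faster than $\log n$.

## REFERENCES

[1] U. FAIGLE AND G. FRAHLING, *A combinatorial algorithm for weighted stable sets in bipartite graphs*, Discrete Appl. Math., 154 (2006), pp. 1380–1391.

[2] H. LERCHS AND I. F. GROSSMANN, *Optimum design of open-pit mines*, Trans. C.I.M., 68 (1965), pp. 17–24.

[3] D. S. HOCHBAUM, *A new–old algorithm for minimum-cut and maximum-flow in closure graphs*, Networks, 37 (2001), pp. 171–193.

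[4] V. COHEN-ADDAD, T. D'ORSI, A. GUPTA, G. GURUGANESH, E. LEE, R. PAES LEME, D. PANIGRAHI, M. R. PITTU, J. SCHNEIDER AND D. P. WOODRUFF, *Combinatorial optimization using comparison oracles*, arXiv:2511.15142, 2025.

[5] J. FOX AND D. P. WOODRUFF, *Symmetric submodular minimization from comparisons*, arXiv:2610.10518, 2026.

[6] D. M. KANE, S. LOVETT, S. MORAN AND J. ZHANG, *Active classification with comparison queries*, Proc. FOCS, 2017.

[7] M. GRÖTSCHEL, L. LOVÁSZ AND A. SCHRIJVER, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[8] D. M. TOPKIS, *Minimizing a submodular function on a lattice*, Oper. Res., 26 (1978), pp. 305–321.

[9] A. AGGARWAL AND J. PARK, *Notes on searching in multidimensional monotone arrays*, Proc. FOCS, 1988.

[10] I. D. SHKREDOV AND S. YEKHANIN, *Sets with large additive energy and symmetric sets*, J. Combin. Theory Ser. A, 118 (2011), pp. 1086–1093.

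[11] S. IWATA, L. FLEISCHER AND S. FUJISHIGE, *A combinatorial strongly polynomial algorithm for minimizing submodular functions*, J. ACM, 48 (2001), pp. 761–777.

[12] B. AWERBUCH AND R. KLEINBERG, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008), pp. 97–114.

[13] Z. ŠIDÁK, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc., 62 (1967), pp. 626–633.

[14] R. W. IRVING, P. LEATHER AND D. GUSFIELD, *An efficient algorithm for the "optimal" stable marriage*, J. ACM, 34 (1987), pp. 532–543.
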